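# On the fundamental principle for linear differential-delay systems with one delay and analytic time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear system $F\xi=f$ of differential-delay equations, with one delay and real-analytic time-varying coefficients, has a hyperfunction solution on the whole line. Besides the formal compatibility conditions, $f$ must satisfy finitely many integral conditions, given by the periodic first integrals of the system. We also show that, outside a discrete set of times, every differential-delay equation satisfied by all hyperfunction trajectories follows from $F$ by operators with point and distributed delays. For polynomial coefficients the integral conditions have exponential kernels, and finitely many extra conditions also suffice for smooth and for distribution solutions. This last statement can fail for analytic coefficients. An application to flatness and motion planning is given.

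## 1 Introduction

This paper studies the equation
$$F\xi=f \tag{1}$$
on the whole time axis. The unknown $\xi$ has $q$ components, the datum $f$ has $p$ components, and the entries of the $p\times q$ matrix $F$ lie in the ring $\mathcal O$ generated by:

- the derivative $\partial=d/dt$;
- the delay $\delta h(t)=h(t-\tau)$ and its inverse, where time is rescaled so that $\tau=1$;
- the analytic functions on $\mathbb R$.

No rank or regularity assumption is made on $F$. The system may be overdetermined, neutral or advanced, and its leading coefficients may have zeros.

Every relation $lF=0$ gives a necessary condition $lf=0$. A *fundamental principle* says which conditions are sufficient. With a delay the formal ones are not, as the following standard example shows (see [7]).

**Example 1.** For the system
$$\dot\xi(t)=f_1(t),\qquad \xi(t)-\xi(t-1)=f_2(t),$$
the formal conditions reduce to $(1-\delta)f_1=\partial f_2$. The pair $f=(0,1)$ satisfies this, but admits no solution. The missing condition is $f_2(t)=\int_{t-1}^t f_1$.

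We show that, for hyperfunction solutions, every non-formal obstruction is a copy of this one, and that only finitely many are independent.

We first recall what is known. For constant coefficients without delays, the fundamental principle is due to Ehrenpreis, Malgrange and Palamodov [5]. Oberst [15] turned it into a duality between system modules and behaviors. For time-varying ordinary differential systems, such a duality was obtained by Fröhler and Oberst [6] with hyperfunctions, and by Zerz [20] with piecewise smooth functions. Difference equations with variable coefficients are treated in [2]. For time-invariant differential-delay systems, Glüsing-Lüerßen [7] described solvability and inclusion of behaviors by adjoining distributed delays to the operator ring; see also [16, 3, 13]. These last works rest on commutativity and on the Laplace transform.

When delays and variable coefficients occur together, the algebra is well developed. Chyzak, Quadrat and Robertz [4] compute compatibility conditions and parametrizations for polynomial coefficients. Their results pass to trajectories when the signal module is injective, which Example 1 rules out for the usual spaces. Antritter, Cazaurang, Lévine and Middeke [1] study $\pi$-flatness with signals that are smooth off a discrete set and vanish in the remote past. On these signals $\partial$ ignores jumps and every nonzero $\delta$-polynomial is invertible. They leave other signal spaces as a direction for further work. Initial value problems are analyzed in [9] under constant rank hypotheses. We know of no general solvability theorem for (1).

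The results are the following.

1. A fundamental principle in hyperfunctions for every $F$ with analytic coefficients, with the exact number of extra conditions (Theorem 1). In particular, $F$ is onto as soon as its rows are independent (Corollary 1).
2. A description, outside a discrete set of times, of all the equations over $\mathcal O$ satisfied by the hyperfunction behavior (Theorem 2).
3. For polynomial coefficients, an explicit form of the extra conditions (Theorem 3). This gives an elimination theorem, and an algorithm when the coefficients lie in $\mathbb Q[t]$.
4. For polynomial coefficients, a fundamental principle with finitely many extra conditions in smooth functions and in distributions (Theorem 4). For explicit hyper-regular systems it yields a parametrization without $\pi^{-1}$, up to a finite-dimensional space (Corollary 2).

The choice of hyperfunctions follows [6]. The proof combines a module version of the classical method of steps with a two-point interpolation lemma for differential modules.

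Section 2 presents the operators and signals. Section 3 treats modules over differential operators, and Section 4 contains the main theorems. Section 5 returns to the motion planning problem of [1] and shows that the restrictions in Theorems 2 and 4 cannot be dropped.

## 2 Operators & Signals

### 2.1 Recalls on operator rings

Functions are complex valued. For real data, one takes real parts of solutions.

Let $I$ be a compact interval, possibly a single point. The ring $\mathcal A(I)$ consists of the germs of analytic functions near $I$. Each nonzero element is a unit times a polynomial, so $\mathcal A(I)$ is a principal ideal domain. We set
$$\mathcal D(I)=\mathcal A(I)[\partial],\qquad \mathcal O(I)=\bigoplus_{k\in\mathbb Z}\mathcal D(I)\,\delta^k .$$
The ring $\mathcal D(I)$ is a left and right Noetherian domain. The space $\mathcal O(I)$ is a left $\mathcal D(I)$-module and a right $\mathcal O$-module. Left multiplication by $\delta$ maps it bijectively onto $\mathcal O(I+1)$.

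Modules are left modules unless otherwise stated, and $\operatorname{Ext}$ means $\operatorname{Ext}^1$ over $\mathcal D(I)$. For $I'\subset I$, the restriction functor $\mathcal A(I')\otimes_{\mathcal A(I)}-$ is exact, because $\mathcal A(I')$ is torsion free over $\mathcal A(I)$.

### 2.2 Recalls on signal spaces

The letter $\mathcal S$ stands for one of the sheaves $C^\infty\subset C^{-\infty}\subset\mathcal B$ of smooth functions, distributions and hyperfunctions. We write $\mathcal S(I)$ for the germs near $I$. An element of $\mathcal O(I)$ maps $\mathcal S(\mathbb R)$ to $\mathcal S(I)$. Germs at two distinct points always extend to a common global section, by cut-offs or by the flabbiness of $\mathcal B$.

We use three classical facts about a nonzero operator $P\in\mathcal D(I)$.

- **(S1)** (Sato, Komatsu [10].) On an open interval where $P$ has analytic coefficients, $P\xi=f$ is solvable in $\mathcal B$ for every $f$, and every solution on a subinterval extends to the whole interval. The kernel of $P$ on $\mathcal B(I)$ is finite dimensional. Its elements are analytic wherever the leading coefficient of $P$ does not vanish.
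- **(S2)** ([10].) The space $\mathcal B_I$ of hyperfunctions supported in $I$ is the topological dual of the (LB)-space $\mathcal A(I)$. The cokernel of $P$ on $\mathcal A(I)$ is finite dimensional.
- **(S3)** (Malgrange [12]; see the Appendix.) The kernel and cokernel of $P$ on $C^\infty(I)$ and on $C^{-\infty}(I)$ are finite dimensional.

## 3 Modules & First Integrals

An element of a $\mathcal D(I)$-module $N$ is a *first integral* if $\partial$ annihilates it. The first integrals form a vector space $N^\partial$.

**Lemma 1.** *Write $\mathcal A=\mathcal A(I)$ and $\mathcal D=\mathcal D(I)$, and let $N$ be a $\mathcal D$-module.*

*(i) The map $\mathcal A\otimes_{\mathbb C}N^\partial\to N$ is injective. Every submodule of its image is spanned over $\mathcal A$ by first integrals, and its cokernel has no nonzero first integral. If $N$ is finitely generated, then $\dim N^\partial<\infty$.*

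*(ii) If $N$ is finitely generated, it is the direct sum of its torsion submodule and a projective module.*

*(iii) Let $W$ be a $\mathcal D$-module. If $PW=W$ for all $P\ne0$, then $W$ is injective. If $W/PW$ is finite dimensional for all $P\neq0$, then so is $\operatorname{Ext}(N,W)$ for every finitely generated $N$.*

**Proof.** (i) The module $\mathcal A=\mathcal D/\mathcal D\partial$ is simple, with endomorphism ring $\mathbb C$. Hence the submodules of $\mathcal A\otimes N^\partial$ are the $\mathcal A\otimes V$, with $V$ a subspace of $N^\partial$. This gives the first two claims, and the last one since $\mathcal D$ is Noetherian. If $\partial x=\sum h_k\omega_k$ with $\omega_k\in N^\partial$, then $x-\sum H_k\omega_k\in N^\partial$ for primitives $H_k$ of $h_k$. This gives the claim on the cokernel.

(ii) The ring $\mathcal D$ is hereditary ([8]; see the Appendix). The torsion free quotient of $N$ embeds in a free module, so it is projective.

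(iii) We use the dual basis argument behind Levy's theorem on divisible modules [11]. A left ideal $\mathfrak a\neq0$ is projective. So there are $x_1,\dots,x_r\in\mathfrak a$ and homomorphisms $\varphi_k:\mathfrak a\to\mathcal D$ with $x=\sum\varphi_k(x)x_k$ for all $x\in\mathfrak a$. In the skew field of fractions, $\varphi_k(x)=xa_kP^{-1}$ with $a_k,P\in\mathcal D$.

Every homomorphism $\mathfrak a\to W$ has the form $x\mapsto\sum\varphi_k(x)v_k$ with $v_k\in W$. If $v_k=Pw_k$, it equals $x\mapsto x\sum a_kw_k$ and extends to $\mathcal D$. Thus $\operatorname{Ext}(\mathcal D/\mathfrak a,W)$ is a quotient of $(W/PW)^r$. Baer's criterion and induction on the number of generators finish the proof. ∎

From now on $J=[s-1,s]$. For $h\in\mathcal S(J)$ we define two germs at $s$:
$$h^+=\text{germ of }h\text{ at }s,\qquad h^-=\delta(\text{germ of }h\text{ at }s-1).\tag{2}$$
Let $\mathcal S^\pm\subset\mathcal S(J)$ be the submodule defined by $h^\pm=0$.

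**Lemma 2** (compare [6]). *The $\mathcal D(J)$-modules $\mathcal B(J)$, $\mathcal B^+$ and $\mathcal B^-$ are injective. The $\mathcal D(s)$-module $\mathcal B(s)$ is an injective cogenerator.*

**Proof.** Injectivity follows from (S1) and Lemma 1(iii). It remains to embed each simple $\mathcal D(s)$-module in $\mathcal B(s)$. If the module has $\mathcal A(s)$-torsion, it is $\mathcal D(s)/\mathcal D(s)(t-s)$, and we send the generator to the Dirac mass at $s$.

Otherwise it is $\mathcal D(s)/\mathfrak a$, where an element $P\ne0$ of least order in $\mathfrak a$ has positive order. Each element of $\mathfrak a$ becomes a left multiple of $P$ after multiplication by a nonzero function. So $\mathfrak a$ annihilates a nonzero holomorphic solution of $P$ in a small upper half-disc centered at $s$. We send the generator to its boundary value. ∎

A finitely generated $\mathcal D(J)$-module is *nonsingular at the endpoints* if its torsion submodule has generators each of which is annihilated by an operator whose leading coefficient vanishes neither at $s-1$ nor at $s$. Singular points of any type are allowed inside $J$.

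**Lemma 3** (Two-point interpolation). *Let $N$ be nonsingular at the endpoints, and let $u_0:N\to\mathcal B(s-1)$ and $u_1:N\to\mathcal B(s)$ be homomorphisms. Assume that the constants $u_0(\omega)$ and $u_1(\omega)$ agree for all $\omega\in N^\partial$. Then $u_0$ and $u_1$ are the germs of a single homomorphism $w:N\to\mathcal B(J)$.*

**Proof.** For projective $N$ this holds because $\mathcal B(J)\to\mathcal B(s-1)\oplus\mathcal B(s)$ is onto. By Lemma 1(ii) we may assume that $N$ is torsion.

By Lemmas 1(i) and 2, some homomorphism $N\to\mathcal B(J)$ takes the prescribed constant value on each first integral. We subtract it and divide $N$ by $\mathcal A(J)N^\partial$. This reduces us to the case $N^\partial=0$.

We claim that $\operatorname{Ext}(N,\mathcal B_J)=0$. Identify $\mathcal A(J)$ with the right module $\mathcal D(J)/\partial\mathcal D(J)$, on which $P$ acts by its formal adjoint $P^*$. Its algebraic dual $W$ is a left module containing $\mathcal B_J$, and
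$$\operatorname{Ext}(N,W)=\operatorname{Tor}_1\big(\mathcal D(J)/\partial\mathcal D(J),N\big)^*=(N^\partial)^*=0 .$$
So it suffices to show that $\operatorname{Hom}(N,W/\mathcal B_J)=0$. This holds if $W/\mathcal B_J$ is torsion free.

Let $v\in W$ and $P\neq0$ be such that $v\circ P^*$ is continuous. By (S2), the range of $P^*$ has a finite-dimensional complement $V$. The continuous surjection $\mathcal A(J)\oplus V\to\mathcal A(J)$, $(h,k)\mapsto P^*h+k$, is open by the open mapping theorem for (LB)-spaces. Its composite with $v$ is continuous, so $v\in\mathcal B_J$. This proves the claim.

The pair $(u_0,u_1)$ defines a homomorphism $N\to\mathcal B(J)/\mathcal B_J$. By the claim it lifts to $w:N\to\mathcal B(J)$. Then $w$ agrees with $u_0$ to the left of $s-1$ and with $u_1$ to the right of $s$. On each of the given generators of $N$, the differences are analytic germs by (S1), so they vanish. ∎

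## 4 Systems

### 4.1 The framework

After multiplying (1) by a power of $\delta$, we may assume that $F$ involves only $\delta^0,\dots,\delta^\ell$, with $\ell\ge1$. Set
$$E(I)=\mathcal O(I)^{1\times q},\qquad Z(I)=\mathcal O(I)^{1\times p}F,\qquad \mathcal M(I)=E(I)/Z(I).$$
Thus $\mathcal M(I)$ is the system module with coefficients defined near $I$. For a *window* $[i,j]$ of integers, possibly infinite, set
$$E_{i,j}(I)=Z(I)+\sum_{i\le k\le j}\mathcal D(I)^{1\times q}\delta^k,\qquad \mathcal M_{i,j}(I)=E_{i,j}(I)/Z(I).$$
These constructions commute with restriction of $I$. For a finite window, $\mathcal M_{i,j}(I)$ is finitely generated.

Notation (2) also applies to operators and to elements of $\mathcal M(J)$. A homomorphism $w:E_{i,j}(J)\to\mathcal S(J)$ induces $\mathcal D(s)$-linear maps
$$w^+:E_{i,j}(s)\to\mathcal S(s),\qquad w^-:E_{i+1,j+1}(s)\to\mathcal S(s),$$
determined by $w^\pm(x^\pm)=w(x)^\pm$. The same holds with $\mathcal M$ in place of $E$.

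We call $s$ *regular* for a finite window if $\mathcal M_{i,j}(J)$ is nonsingular at the endpoints. For a given window, the other values of $s$ form a discrete set. To see this, apply Lemma 1(ii) on a large interval $I$ and choose finitely many torsion generators and annihilating operators. They serve for all $J\subset I$, and their leading coefficients have finitely many zeros in $I$.

**Definition 1.** A datum $f\in\mathcal S(\mathbb R)^p$ is *compatible* if $lf=0$ near $t_0$ whenever $t_0\in\mathbb R$, $l\in\mathcal O(t_0)^{1\times p}$ and $lF=0$.

**Remark 1.** Suppose that the coefficients of $F$ are polynomials, or are analytic with a common period. Each of these coefficient rings is a principal ideal domain over which $\mathcal A(t_0)$ is flat, and the corresponding operator ring is Noetherian. The rows of one finite matrix $L$ therefore generate all the relations $lF=0$, global and local. Compatibility then means $Lf=0$.

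**Definition 2.** A *periodic first integral* is an element $\omega\in\mathcal M(J)$ with $\partial\omega=0$ and $\omega^+=\omega^-$. These elements form a vector space $\Omega$.

We also write $\omega$ for a row representing the class. The definition then asks for rows $\alpha\in\mathcal O(J)^{1\times p}$ and $\beta\in\mathcal O(s)^{1\times p}$ with
$$\partial\omega=\alpha F,\qquad \omega^+-\omega^-=\beta F .\tag{3}$$
If $F\xi=f$, the scalar signal $\omega\xi$ solves the equations of Example 1 with data $(\alpha f,\beta f)$, the first near $J$ and the second near $s$. For compatible $f$ we therefore put
$$\langle\omega,f\rangle=\int_{t-1}^t\alpha f\;-\;\beta f\qquad(t\text{ near }s).\tag{4}$$
The integral means $h^+-h^-$ for a primitive $h\in\mathcal S(J)$ of $\alpha f$.

Since $(\alpha^+-\alpha^--\partial\beta)F=0$, the germ (4) is a constant. By compatibility it does not depend on the choice of $\alpha$ and $\beta$. Adding $lF$ to the row $\omega$ adds $(lf)^+-(lf)^-$ to both the integral and $\beta f$. So (4) depends only on the class $\omega$.

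### 4.2 The method of steps

The next lemma is a module form of the finite memory property of discrete-time behaviors [19].

**Lemma 4.** *If $j-i\ge\ell-1$, then $E_{-\infty,j}(I)\cap E_{i,\infty}(I)=E_{i,j}(I)$.*

**Proof.** Suppose that $x-y=\sum_k l_k\delta^kF$, where $x$ involves only powers of $\delta$ that are $\le j$, and $y$ only powers that are $\ge i$. Then
$$x-\sum_{k<i}l_k\delta^kF=y+\sum_{k\ge i}l_k\delta^kF .$$
The left side involves only powers $\le j$, and the right side only powers $\geq i$. ∎

Let $f$ be compatible, so that $lF\mapsto lf$ is a homomorphism $\varphi:Z(J)\to\mathcal S(J)$. A *partial solution* on $[i,j]$ is a homomorphism $w:E_{i,j}(J)\to\mathcal S(J)$ that extends $\varphi$ and satisfies
$$w^+=w^-\quad\text{on }E_{i+1,j}(s).$$
On $Z(s)$ this equality is automatic, because $f$ is globally defined.

A partial solution on $(-\infty,\infty)$ gives a solution of (1). Indeed, the vectors $\xi_k=w(\delta^k\mathbf 1_q)$ satisfy $\xi_{k+1}^+=\xi_k^-$. Their translates $\delta^{-k}\xi_k$ therefore glue to some $\xi\in\mathcal S(\mathbb R)^q$. We have $w(x)=x\xi$ for all $x\in E(J)$, so $\delta^kF\xi=\delta^kf$ near $J$ for all $k$.

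Introduce the finitely generated *step modules*
$$C_j^+=E_{-\infty,j+1}(J)/E_{-\infty,j}(J),\qquad C_i^-=E_{i-1,\infty}(J)/E_{i,\infty}(J).$$

**Proposition 1.** *Let $w$ be a partial solution on $[i,j]$, with $j-i\ge\ell$. It extends to a partial solution on $[i,j+1]$ if $\operatorname{Ext}(C_j^+,\mathcal S^+)=0$, and on $[i-1,j]$ if $\operatorname{Ext}(C_i^-,\mathcal S^-)=0$. For $\mathcal S=\mathcal B$, it always extends to a solution of (1).*

**Proof.** We use a standard lifting property. Let $X\subset Y$ be modules, and let $0\to W'\to W\to W''\to0$ be exact, with $\operatorname{Ext}(Y/X,W')=0$. Then maps $X\to W$ and $Y\to W''$ that induce the same map $X\to W''$ come from one map $Y\to W$. Indeed, the fibre product $Y\times_{W''}W$, modulo the graph of the first map, is an extension of $Y/X$ by $W'$. A splitting gives the graph of the required map.

By Lemma 4, the domains of $w^+$ and $w^-$ intersect in $E_{i+1,j}(s)$. So the two maps have a common extension $\gamma$ to the sum $E_{i,j+1}(s)$ of their domains.

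Again by Lemma 4, $E_{i,j+1}(J)/E_{i,j}(J)\cong C_j^+$. The lifting property gives an extension $\tilde w$ of $w$ to $E_{i,j+1}(J)$ with $\tilde w^+=\gamma$. On $E_{i+1,j+1}(s)$ we then have $\tilde w^+=w^-=\tilde w^-$, as required.

In the other direction, $E_{i-1,j}(J)/E_{i,j}(J)\cong C_i^-$, and we choose $\tilde w$ with $\tilde w^-=\gamma$. The last assertion follows from Lemma 2 by extending alternately in both directions. ∎

It remains to start the construction on one finite window.

**Proposition 2.** *Let $j-i\ge\ell$, and let $s$ be regular for $[i,j]$. Put*
$$N=\mathcal M_{i,j}(J),\qquad U=\mathcal M_{i+1,j}(s),\qquad \Gamma=\{\omega\in N^\partial:\ \omega^+,\omega^-\in U\}.$$
*Let $\gamma^\pm:U\to\mathcal B(s)$ be homomorphisms with $\gamma^+(\omega^+)=\gamma^-(\omega^-)$ for all $\omega\in\Gamma$. Then some homomorphism $w:N\to\mathcal B(J)$ satisfies $w^\pm|_U=\gamma^\pm$.*

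**Proof.** Let $Y=\mathcal M_{i,j}(s)\oplus\mathcal M_{i+1,j+1}(s)$. Let $X\subset Y$ be the $\mathcal A(s)$-span of the first integrals $(\omega^+,-\omega^-)$, for $\omega\in N^\partial$. By Lemma 1(i), $X\cap(U\oplus U)$ is spanned by those with $\omega\in\Gamma$.

The map $(y,z)\mapsto\gamma^+(y)+\gamma^-(z)$ on $U\oplus U$ thus vanishes on this intersection. Extend it by zero on $X$, and then to $Y$ by Lemma 2. Its two components prescribe homomorphisms from $N$ to the germs at the two ends of $J$. They agree on $N^\partial$, so Lemma 3 applies. ∎

### 4.3 The fundamental principle

**Theorem 1.** *Let $F\in\mathcal O^{p\times q}$, and choose any $s$ that is regular for $[0,\ell]$. Then $\Omega$ is finite dimensional, and for $f\in\mathcal B(\mathbb R)^p$ the following are equivalent:*

*(i) the equation $F\xi=f$ has a solution $\xi\in\mathcal B(\mathbb R)^q$;*

*(ii) $f$ is compatible, and $\langle\omega,f\rangle=0$ for every $\omega\in\Omega$.*

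*Moreover, the range of $F$ has codimension exactly $\dim\Omega$ in the space of compatible data.*

**Proof.** If $f=F\xi$, then $f$ is compatible. Taking $h=\omega\xi$ in (4) gives $\langle\omega,f\rangle=0$. So (i) implies (ii).

Let $f$ be compatible. By Lemma 2, $\varphi$ extends to $w_0:E(J)\to\mathcal B(J)$. The mismatch $g=w_0^+-w_0^-$ vanishes on $Z(s)$, so it is a homomorphism $\mathcal M(s)\to\mathcal B(s)$. For a row $\omega$ as in (3), $h=w_0(\omega)$ is a primitive of $\alpha f$. Also $w_0^+(\omega^+)=h^+$ and $w_0^-(\omega^+)=h^-+\beta f$. Hence
$$g(\omega^+)=\langle\omega,f\rangle\qquad(\omega\in\Omega).\tag{5}$$

Use the notation of Proposition 2 for the window $[0,\ell]$. Assume only that $\langle\omega,f\rangle=0$ on the finite-dimensional space $\Omega\cap N$. The kernel of the linear map $\Gamma\to U^\partial$, $\omega\mapsto\omega^+-\omega^-$, lies in $\Omega\cap N$. By (5), the rule
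$$\gamma(\omega^+-\omega^-)=-g(\omega^+)\qquad(\omega\in\Gamma)$$
therefore defines a linear form on a subspace of $U^\partial$. By Lemmas 1(i) and 2, it extends to a homomorphism $\gamma:U\to\mathcal B(s)$.

Proposition 2 applies to $\gamma^+=\gamma+g$ and $\gamma^-=\gamma$. It gives $w$ with $w^+-w^-=g$ on $U$. Viewing $w$ as a map on $E_{0,\ell}(J)$, we find that $w_0-w$ is a partial solution on $[0,\ell]$. Proposition 1 now gives (i).

Finally, let $\chi$ be any linear form on $\Omega$. The map $\omega\mapsto\omega^+$ is injective on first integrals, by Lemma 1(i) and the exactness of restriction. So there is a homomorphism $g:\mathcal M(s)\to\mathcal B(s)$ with $g(\omega^+)=\chi(\omega)$. Since $E(J)$ is free, we can choose $w_0:E(J)\to\mathcal B(J)$ with $w_0^+=g$ and $w_0^-=0$.

The vectors $w_0(\delta^kF)$ vanish near both ends of $J$. Hence there is $f\in\mathcal B(\mathbb R)^p$ with $\delta^kf=w_0(\delta^kF)$ near $J$ for all $k$. At each point of $J$ we have $lf=w_0(lF)$ for all germs $l$. Translating by integers shows that $f$ is compatible, and (5) gives $\langle\cdot,f\rangle=\chi$.

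If $\chi$ vanishes on $\Omega\cap N$, this $f$ lies in the range of $F$ by the argument above, so $\chi=0$. Thus $\Omega=\Omega\cap N$ is finite dimensional, and the codimension is $\dim\Omega$. ∎

**Corollary 1.** *The map $F:\mathcal B(\mathbb R)^q\to\mathcal B(\mathbb R)^p$ is onto if, and only if, the rows of $F$ are left linearly independent over $\mathcal O$.*

**Proof.** A relation $lF=0$ with $l\neq0$ confines the range to the proper subspace $\ker l$.

Conversely, independence means that the rows of all the matrices $\partial^r\delta^kF$ are independent over the field of meromorphic functions. This persists over the field of meromorphic germs at any point. So there are no local relations, and every $f$ is compatible.

In (3) we then have $\alpha^+-\alpha^-=\partial\beta$. Using $\mathcal D=\mathcal A\oplus\partial\mathcal D$, write $\alpha=\partial l+\sum\alpha_k\delta^k$ with $\alpha_k\in\mathcal A(J)^{1\times p}$. It follows that $\alpha_k^+=\alpha_{k-1}^-$ for all $k$. The sum is finite and the $\alpha_k$ are analytic, so they all vanish. Thus $\partial(\omega-lF)=0$, which gives $\omega=lF$. Hence $\Omega=0$. ∎

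### 4.4 Equations satisfied by the behavior

**Theorem 2.** *Let $F\in\mathcal O^{p\times q}$ and $G\in\mathcal O^{1\times q}$. For all $s$ outside a discrete set, the following are equivalent:*

*(i) $G\xi=0$ near $s$ for every $\xi\in\mathcal B(\mathbb R)^q$ with $F\xi=0$;*

*(ii) there are $l\in\mathcal O(s)^{1\times p}$ and finitely many $h_k\in\mathcal A(s)$ and $\alpha_k\in\mathcal O(J)^{1\times p}$ such that, for all $\xi\in\mathcal B(\mathbb R)^q$,*
$$G\xi=lF\xi+\sum_k h_k(t)\int_{t-1}^t\alpha_kF\xi\qquad\text{near }s .$$

**Proof.** Clearly (ii) implies (i). Choose a window with $j-i\geq\ell$ and $G\in E_{i+1,j}(J)$, and let $s$ be regular for it. With the notation of Proposition 2, let $V\subset U$ be the $\mathcal A(s)$-span of the elements $\omega^+-\omega^-$, for $\omega\in\Gamma$. It is a submodule.

Suppose that the class of $G$ lies in $V$. Then $G=lF+\sum h_k(\omega_k^+-\omega_k^-)$ near $s$, with $\partial\omega_k=\alpha_kF$. Since $(\omega_k^+-\omega_k^-)\xi=\int_{t-1}^t\alpha_kF\xi$, we obtain (ii).

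Otherwise, Lemma 2 gives $\gamma:U\to\mathcal B(s)$ with $\gamma(V)=0$ and $\gamma(G)\ne0$. Proposition 2 with $\gamma^+=\gamma^-=\gamma$ yields a partial solution for $f=0$. By Proposition 1 it extends to a solution $\xi$. The germ of $G\xi$ at $s$ is $\gamma(G)\neq0$, so (i) fails. ∎

This is a time-varying counterpart of the inclusion theorem of [7].

### 4.5 Polynomial coefficients

In the rest of Section 4, the entries of $F$ lie in $\mathcal O_0=\mathbb C[t][\delta^{\pm1},\partial]$, and $L$ is as in Remark 1. Let $\mathcal M_0=\mathcal O_0^{1\times q}/\mathcal O_0^{1\times p}F$, so that $\mathcal M(I)=\mathcal A(I)\otimes_{\mathbb C[t]}\mathcal M_0$. For $\lambda\in\mathbb C$ put
$$\Omega_\lambda=\{z\in\mathcal M_0:\ \partial z=\lambda z,\ \ \delta z=e^{-\lambda}z\}.$$

**Theorem 3.** *For polynomial coefficients, $\Omega=\bigoplus_\lambda e^{-\lambda t}\Omega_\lambda$. Hence (1) is solvable in hyperfunctions if, and only if, $Lf=0$ and*
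$$\int_0^1e^{\lambda\theta}(\alpha f)(t-\theta)\,d\theta=(\beta f)(t)\tag{6}$$
*whenever rows $z,\alpha,\beta$ over $\mathcal O_0$ satisfy $(\partial-\lambda)z=\alpha F$ and $(1-e^\lambda\delta)z=\beta F$. It suffices to impose $\dim\Omega$ of these conditions. If the coefficients lie in $\overline{\mathbb Q}[t]$ (with $\tau=1$), then $\Omega_\lambda=0$ for $\lambda\neq0$.*

**Remark 2.** Apply this to $f=Gv$, where $G$ is a matrix over $\mathcal O_0$. The hyperfunctions $v$ for which $F\xi=Gv$ is solvable are then described by finitely many equations with point and distributed delays. This is the elimination theorem for the present class.

The proof uses the following result of Schäfke and Singer [17, Theorem 2, case S]. Let $V$ be a finite-dimensional $\mathbb C(t)$-space with commuting operators $\partial$ and $\delta$, where $\partial$ obeys the Leibniz rule and $\delta$ is bijective and semilinear for the shift. Then $V$ has a basis on which $\partial$ acts by a constant diagonal matrix, and $\delta$ by a constant matrix commuting with it.

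**Proof of Theorem 3.** Each $e^{-\lambda t}\Omega_\lambda$ lies in $\Omega$. Conversely, let $\omega\in\Omega$. Put $\mathcal M_1=\mathbb C(t)\otimes_{\mathbb C[t]}\mathcal M_0$, and let $K_J$ be the fraction field of $\mathcal A(J)$. Write the image of $\omega$ in $K_J\otimes_{\mathbb C(t)}\mathcal M_1$ as $\bar\omega=\sum h_k\otimes v_k$, with both families independent over $\mathbb C(t)$. Let $V$ be the span of the $v_k$.

Reducing $\partial\bar\omega=0$ modulo $K_J\otimes V$ gives $\partial v_k\in V$. The identity $\bar\omega^+=\bar\omega^-$ gives $\delta v_k\in V$ in the same way. Being injective and semilinear, $\delta$ is bijective on $V$. In the basis of Schäfke and Singer, the same two identities show that
$$\bar\omega=\sum_\lambda e^{-\lambda t}\bar z_\lambda,\qquad \bar z_\lambda\in\mathcal M_1,\quad \partial\bar z_\lambda=\lambda\bar z_\lambda,\quad\delta\bar z_\lambda=e^{-\lambda}\bar z_\lambda .$$

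We now lift $\bar z_\lambda$ to $\Omega_\lambda$. A nonzero element annihilated by $\partial-\lambda$ generates a copy of the simple $\mathbb C[t][\partial]$-module $\mathbb C[t]e^{\lambda t}$. So $\partial-\lambda$ is injective on every $\mathbb C[t]$-torsion module. Applying this to the cokernel of $\mathcal M_0\to\mathcal M_1$, we see that $\bar z_\lambda$ has a preimage $z\in\mathcal M_0$.

The kernel $T$ of $\mathcal M_0\to\mathcal M_1$ is the direct sum of its $(t-c)$-primary parts $T_c$, for $c\in\mathbb C$. They are stable under $\partial$, and $\delta T_c=T_{c+1}$. Both $(\partial-\lambda)z$ and $(\delta-e^{-\lambda})z$ lie in $T$. Hence the class $\kappa$ of $(\partial-\lambda)z$ in $\bigoplus_cT_c/(\partial-\lambda)T_c$ satisfies $\delta\kappa=e^{-\lambda}\kappa$. Its support is finite and invariant under $c\mapsto c+1$, so $\kappa=0$.

We can thus correct $z$ by an element of $T$ to obtain $z_\lambda$ with $(\partial-\lambda)z_\lambda=0$. Then $(\delta-e^{-\lambda})z_\lambda\in T$ is annihilated by $\partial-\lambda$, so it vanishes. Thus $z_\lambda\in\Omega_\lambda$.

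The difference $\omega-\sum e^{-\lambda t}z_\lambda$ is a first integral and is $\mathcal A(J)$-torsion. It is zero by Lemma 1(i). The sum of the spaces is direct because each $\Omega_\lambda$ injects into $\mathcal M_1$ and the exponentials are independent over $\mathbb C(t)$.

For $\omega=e^{-\lambda t}z$, expression (4) is $e^{-\lambda t}$ times the difference of the two sides of (6). When $Lf=0$ it is constant on all of $\mathbb R$. The solvability criterion therefore follows from Theorem 1.

Finally, a joint eigenvector of $\partial$ and $\delta$ generates a simple submodule of $\mathcal M_0$. Different pairs of eigenvalues give non-isomorphic submodules. As $\mathcal M_0$ is Noetherian, only finitely many pairs occur. If $F$ is defined over $\overline{\mathbb Q}$, this finite set is stable under $\operatorname{Aut}(\mathbb C/\overline{\mathbb Q})$, so its points are algebraic. By the Hermite–Lindemann theorem, $\lambda$ and $e^{-\lambda}$ are both algebraic only when $\lambda=0$. ∎

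**Algorithm 1** (Computation of the solvability conditions).

**Input:** A matrix $F$ with coefficients in $\mathbb Q[t]$, with $\tau=1$.

**Output:** A finite, complete list of conditions for solvability in hyperfunctions.

**Procedure:**

1. Compute $L$ by Gröbner bases [4].
2. Saturate the row module of $F$ with respect to $\delta$, and compute a Gröbner basis for an order refining the $\delta$-degree. This presents the $\mathbb Q[t][\partial]$-submodule $N_0$ of the system module generated by the window $[0,\ell]$.
3. Compute the torsion submodule of $N_0$ [4], which is holonomic, and a basis of its first integrals [18].
4. Solve $\delta z=z$ in this finite-dimensional space. For a basis of solutions, find $\alpha$ and $\beta$ by division.
5. Return $Lf=0$ and the conditions (6) with $\lambda=0$.

No condition is missed. An element fixed by $\delta$ lies in every half-infinite window, hence in the window $[0,\ell]$ by the argument of Lemma 4.

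### 4.6 Smooth and distribution solutions

**Theorem 4.** *Let $F$ have polynomial coefficients, and let $\mathcal S$ be $C^\infty$ or $C^{-\infty}$. Then $F\mathcal S(\mathbb R)^q$ has finite codimension in $\{f\in\mathcal S(\mathbb R)^p: Lf=0\}$.*

*In particular, $F$ has closed range on smooth functions. There are finitely many rows $\psi_k$ of compactly supported distributions such that, for smooth $f$, equation (1) has a smooth solution if, and only if, $Lf=0$ and $\psi_k(f)=0$ for all $k$.*

**Proof.** Fix any $s$. We first show that the method of steps meets no obstruction far from the origin.

The quotient $E_{-\infty,1}(I)/E_{-\infty,0}(I)$ is obtained by extension of scalars from one finitely presented $\mathbb C[t][\partial]$-module, which does not depend on $I$. Put a presentation matrix of that module in Smith–Jacobson form over $\mathbb C(t)[\partial]$, with monic nonzero entries. Let $c\in\mathbb C[t]$ be a common denominator of this form, the transformation matrices and their inverses. If $c$ has no zero in $I$, the quotient is a direct sum of modules $\mathcal D(I)/\mathcal D(I)P$, with each $P$ zero or monic.

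The module $C_j^+$ is the image under $\delta^j$ of this quotient for $I=J-j$. So it has the same form for large $j$. A monic operator is bijective on $\mathcal S^+$, by the Cauchy problem. Hence $\operatorname{Ext}(C_j^+,\mathcal S^+)=0$ for large $j$. Likewise $\operatorname{Ext}(C_i^-,\mathcal S^-)=0$ for large $-i$. By Proposition 1, there is a finite window $[i,j]$, independent of $f$, on which every partial solution extends to a solution of (1).

Put $N=\mathcal M_{i,j}(J)$ and $U=\mathcal M_{i+1,j}(s)$. We claim that
$$\Delta:\operatorname{Hom}(N,\mathcal S(J))\to\operatorname{Hom}(U,\mathcal S(s)),\qquad w\mapsto w^+-w^-,$$
has finite-dimensional cokernel. On $\operatorname{Hom}(N,\mathcal S^-)$ it is the composite
$$\operatorname{Hom}(N,\mathcal S^-)\to\operatorname{Hom}(\mathcal M_{i,j}(s),\mathcal S(s))\to\operatorname{Hom}(U,\mathcal S(s)).$$
The cokernels of these two maps embed in $\operatorname{Ext}(N,\mathcal S^+\cap\mathcal S^-)$ and in $\operatorname{Ext}(\mathcal M_{i,j}(s)/U,\mathcal S(s))$. By (S3) and the snake lemma applied to
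$$0\to\mathcal S^+\cap\mathcal S^-\to\mathcal S(J)\to\mathcal S(s-1)\oplus\mathcal S(s)\to0,$$
every $P\neq0$ has finite-dimensional cokernel on $\mathcal S^+\cap\mathcal S^-$. So both Ext spaces are finite dimensional by Lemma 1(iii). This proves the claim.

Now let $Lf=0$. The obstruction to extending $\varphi$ to a map $w_0:E_{i,j}(J)\to\mathcal S(J)$ is linear in $f$. It lies in the finite-dimensional space $\operatorname{Ext}(N,\mathcal S(J))$. When it vanishes, the class of $w_0^+-w_0^-$ in $\operatorname{coker}\Delta$ is independent of $w_0$ and linear in $f$. When this class also vanishes, $w_0$ can be corrected to a partial solution, and (1) is solvable. So the codimension is finite.

For $\mathcal S=C^\infty$, the map $F$ into $\ker L$ is a continuous map of Fréchet spaces whose range has finite codimension. The range is therefore closed, and the Hahn–Banach theorem gives the $\psi_k$. ∎

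We apply this to flatness. Let $K$ be the field of meromorphic functions and $\overline{\mathcal O}=K(\delta)[\partial]$. As in [1], an $n\times(n+m)$ matrix $F$ is *hyper-regular* if $FW=(\mathbf 1_n,0)$ for some invertible matrix $W$ over $\overline{\mathcal O}$. This is the test for $\pi$-flatness used there.

**Corollary 2.** *Consider $\dot x=Ax+Bu$, with $n$ states and $m$ inputs, where $A$ and $B$ have entries in $\mathbb C[t][\delta]$. Assume that $F=(\partial\mathbf 1_n-A,\,-B)$ is hyper-regular. Then there are a matrix $Q\in\mathcal O_0^{(n+m)\times m}$ and finitely many smooth trajectories $\xi_1,\dots,\xi_d$ such that the smooth trajectories on $\mathbb R$ are exactly*
$$\begin{pmatrix}x\\u\end{pmatrix}=Qy+\sum_{k=1}^dc_k\xi_k,\qquad y\in C^\infty(\mathbb R)^m,\quad c_k\in\mathbb C .$$

**Proof.** Division by $\partial\mathbf 1_n-A$ shows that each class in $\mathcal M_0$ has a unique representative whose first $n$ entries do not contain $\partial$. The same holds over $\overline{\mathcal O}$. So $\mathcal M_0$ embeds in $\overline{\mathcal O}^{1\times(n+m)}/\overline{\mathcal O}^{1\times n}F$, which is free by hyper-regularity.

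Hence $\mathcal M_0$ is torsion free of rank $m$ over the Noetherian domain $\mathcal O_0$, and it embeds in $\mathcal O_0^{1\times m}$. Let $Q$ be the matrix of this embedding, as in [4]. The rows of $F$ generate the relations $lQ=0$. Theorem 4, with $(Q,F)$ in place of $(F,L)$, gives the result. ∎

## 5 Examples

### 5.1 Parametrization and motion planning

The example of [1] is
$$\dot x_1=a(t)(\delta-\delta^2)x_2,\qquad \dot x_2=\delta u,\qquad a(t)=t+3 .$$
Since $a\partial^2=\partial(a\partial-1)$, trajectories are produced by
$$x_1=(a\partial-1)(\delta-\delta^2)y,\qquad x_2=\partial^2y,\qquad u=\delta^{-1}\partial^3y .\tag{7}$$
The system module is torsion free of rank one, so this nonzero column can serve as $Q$ in Corollary 2.

We compute $\Omega$ for the equation $Qy=(x_1,x_2,u)^T$. Modulo $\partial^2$, the first integrals form the free $\mathbb C[\delta^{\pm1}]$-module on $z_1=\partial$ and $z_2=1-a\partial$. The first row of $Q$ adds the single relation
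$$(1-2\delta)z_1=(1-\delta)z_2 .$$
The two polynomials are coprime, so the quotient is free and $\delta$ fixes no nonzero element. Thus $\Omega=0$. By Theorem 3, every trajectory has the form (7), and $y$ is smooth when $x_2$ is.

For $a=1$ the situation is different. The parametrization $x_1=(\delta-\delta^2)y$, $x_2=\dot y$ has $\dim\Omega=1$. It produces only the trajectories with $x_1(t)=\int_{t-2}^{t-1}x_2$.

The motion planning problem of [1] asks for $x_1=0$ before $t=0$, for $x_1=1$ after $t=2$, and for $x_2(0)=x_2(2)=0$. In (7), take any smooth $y$ with $y=0$ for $t\le-1$ and $y=-t$ for $t\ge0$. All the requirements are met, with a smooth input supported in $[-2,-1]$.

### 5.2 The restrictions are needed

**Example 2** (The exceptional times in Theorem 2). Let $F=(\sin(\pi t)\,\partial,\ 1-\delta)^T$ and $G=\partial$, where $\pi$ now denotes the usual constant. A solution of $F\xi=0$ is a $1$-periodic step function with jumps only at the integers, so it is constant. Thus (i) holds for every $s$. For $\xi=\lfloor t\rfloor$, however, $F\xi=(0,1)^T$ is analytic, while $G\xi$ is singular at the integers. So (ii) fails at every integer $s$.

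**Example 3** (Theorem 4 fails for periodic analytic coefficients). Let $c(t)=\sin(\pi t/\nu)$, with $\nu>0$ irrational. Define $P$ by $P^*=c^3\partial-2\dot c$, and put $F=(1-\delta)P$. Every datum is compatible, and $F$ is onto on $\mathcal B(\mathbb R)$ by Corollary 1.

Let $\psi_k$ equal $\exp(-1/c^2)$ on $(k\nu,(k+1)\nu)$ and $0$ elsewhere. These test functions are translates of each other, and $P^*\psi_k=0$.

Let $h$ be smooth, and suppose that $F\xi=(1-\delta)h$ for a distribution $\xi$. Then $v=h-P\xi$ is $1$-periodic, so the sequence $\int h\psi_k=v(\psi_k)$ is bounded. But $h$ can be chosen to make $\int h\psi_k$ any given sequence, for instance any polynomial in $k$. Hence the range of $F$ has infinite codimension both in $C^\infty(\mathbb R)$ and in $C^{-\infty}(\mathbb R)$.

No continuous linear condition detects this failure. Let $\mu$ be a compactly supported distribution with $F^*\mu=0$. The operator $P^*$ preserves the order of a distribution supported at a zero of $c$, so it has no such nonzero solution. Therefore $(1-\delta^{-1})\mu$ is a finite sum $\sum\gamma_k\psi_k$, and the integer translates of this sum add up to zero. The points $k\nu$ are distinct modulo $1$. If $k$ were the least index with $\gamma_k\neq0$, the sum of the translates would not be analytic at $k\nu$. So all $\gamma_k$ vanish, and $\mu=0$. The range of $F$ is thus dense and not closed in both spaces.

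## 6 Conclusion

For linear systems with one delay and analytic coefficients, solvability in hyperfunctions is governed by the formal compatibility conditions and a finite-dimensional space of periodic first integrals. For polynomial coefficients these integrals come from joint eigenvectors of $\partial$ and $\delta$. In that case the formal computations over the operator ring also describe smooth and distribution solvability, up to a finite-dimensional space.

We have not bounded $\dim\Omega$ in terms of the size and degrees of $F$, and we have not made the conditions of Theorem 4 effective. The method relies on cutting the line into translates of one interval, so it does not cover incommensurate delays.

## Appendix: Two Classical Facts

**The ring $\mathcal D=\mathcal D(I)$ is hereditary.** Every module $N$ has a resolution
$$0\to\mathcal D\otimes_{\mathcal A}N\to\mathcal D\otimes_{\mathcal A}N\to N\to0$$
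(see [14, §7.5]). If $N$ has no $\mathcal A$-torsion, it is flat over $\mathcal A$, so its flat dimension over $\mathcal D$ is at most one. A finitely generated $\mathcal D$-module that is $\mathcal A$-torsion has a finite filtration with simple factors $\mathcal D/\mathcal D(t-c)$, $c\in I$, so the same bound holds for it. Every finitely generated module is an extension of a module of the first kind by one of the second. Since $\mathcal D$ is Noetherian, its projective dimension is at most one.

**Derivation of (S3).** The kernels are finite dimensional by (S1). Malgrange [12] proves that, at a point, $P$ has finite-dimensional cokernel on formal power series and is onto on germs of flat smooth functions. By Borel's theorem, its cokernel on smooth germs is finite dimensional.

On an interval, finitely many linear conditions on $f$ thus give solutions near the finitely many singular points. Each local solution extends up to the neighboring singular points. Matching Cauchy data at one point between each consecutive pair imposes finitely many further conditions. This proves (S3) for $C^\infty(I)$.

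Now let $I'$ be a small compact interval centered at a singular point and containing no other. Consider the Fréchet space of smooth functions supported in $I'$. On this space $P^*$ is injective, by uniqueness in the Cauchy problem. Its range has finite codimension, since vanishing Cauchy data at the two ends are finitely many more conditions. So the range is closed, and by transposition $P$ is onto on germs of distributions at that point. The same matching argument gives (S3) for $C^{-\infty}(I)$.
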